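\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\cube{\{0,1\}^n}
\newcommand\AC{\mathsf{AC}^0}
\newcommand\TC{\mathsf{TC}^0}
\DeclareMathOperator\polylog{polylog}

\title{Deep smooth transformers compute parity\\ only with exponentially small margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We prove a parity lower bound for softmax transformers of any depth with smooth activations, such as GELU or SwiGLU.
  Attention may be bidirectional, and bounded positional encodings may be arbitrary.
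  If the depth is constant, the dimension is polynomial, and the weight norms and hidden values are $n^{o(1)}$, then the margin on $n$-bit parity is at most $2^{-n^{1-o(1)}}$.
  With ReLU activations, two layers and bounded weights are known to give margin $\Omega(n^{-2})$.
  The proof approximates the transformer, to exponential accuracy, by a linear combination of $\AC$ circuits.
  It also shows that, with polylogarithmic weights and quasipolynomial padding and inverse margin, constant-depth smooth transformers compute exactly the majority votes of quasipolynomial-size $\AC$ circuits.
\end{abstract}

\section{Introduction}

\citet{hsu2026} showed that if one self-attention layer with $h$ heads, followed by a normalized ReLU network of width $m$ and depth $\ell$, computes $n$-bit parity with margin $\gamma$, then $hm^\ell\ln(2\ell/\gamma)^{2\ell}=\Omega(n)$.
This is a quantitative form of a theorem of \citet{kozachinskiy2026}; see also \citet{rajaraman2026}.
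The margin enters only through its logarithm, so a small one-layer model needs polynomially many bits of precision.

The same statement is false for two layers.
\citet{chiang2022} gave a fixed two-layer transformer, with bounded weights and bounded positional encodings, that computes parity with margin $\Theta(n^{-2})$.
Bounds that use only Lipschitz continuity, such as those of \citet{hahn2020} and \citet{hahn2024}, therefore cannot exclude all inverse-polynomial margins.
Transformers with unique hard attention or constant precision are contained in $\AC$~\citep{hao2022,li2024}, but with logarithmic precision the known containment is in $\TC$~\citep{merrill2023}, which includes parity.
Moreover, size lower bounds for deep bidirectional transformers with unrestricted feed-forward maps would settle open problems about symmetric circuits~\citep{chen2024}.

This note shows that the obstruction lies in the kink of the ReLU.
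For analytic activations, a lower bound with logarithmic dependence on the margin holds at every depth.
If a transformer with $L$ sublayers, size $N$, and weight norms and hidden values at most $B$ computes parity with margin $\gamma$, then (\Cref{thm:parity})
\begin{equation*}
  (BL\log N)^{O(L)}\cdot\log(2/\gamma)\geq n .
\end{equation*}
The number of heads and the dimension enter only through $\log N$.
The bound is meaningful for $B$ as large as $n^{\Omega(1/L)}$, well past the scale $B\approx\log n$ at which a head can concentrate on one position.
Both the form $B^{\Theta(L)}$ and the linear dependence on $\log(1/\gamma)$ are best possible.
A small ReLU network at the output does not help (\Cref{thm:relu}).
With padding, constant-depth smooth transformers have exactly the power of $\AC$ circuits followed by a single majority gate (\Cref{thm:class}).

The proof has two steps.
The first approximates every hidden value coarsely in $\AC$.
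It uses the idea of a Bernoulli factory~\citep{keane1994}, which is efficient for analytic functions~\citep{nacu2005}, and rejection sampling from a softmax as in \citet{dughmi2017}.
The second expands the whole computation in a power series around the coarse values.
This raises the accuracy without enlarging the circuits.
Taylor expansion of individual gates was used by \citet{li2026}, together with random restrictions, in lower bounds for sigmoid networks.

\section{Definitions}

Arithmetic is exact, $\log$ has base $2$, and all constants hidden by $O(\cdot)$ are universal.
Boolean circuits have NOT gates and unbounded fan-in AND and OR gates.

\begin{definition} \label{def:margin}
  Let $\tau\in\R$ and $\gamma\in(0,1]$.
  Following \citet{hsu2026}, we say that $F\colon\cube\to\R$ \emph{$(\tau,\gamma)$-represents} $g\colon\cube\to\{0,1\}$ if $F\geq\tau+\gamma$ on $g^{-1}(1)$ and $F\leq\tau-\gamma$ on $g^{-1}(0)$.
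\end{definition}

\begin{definition} \label{def:transformer}
  Let $B\geq2$.
  A \emph{$B$-bounded smooth transformer} starts with an arbitrary vector $E_i(x_i)$ at each position $i\in[n]$, and with a constant vector at each further (padding) position.
  It then applies $L\geq1$ \emph{sublayers}.
  Each produces one vector per position from the vectors produced earlier, by one of the following operations, whose parameters may depend on the position and on $n$.
  \begin{enumerate}
    \item An affine map of the earlier vectors at that position. Each row, including its bias, has $\ell_1$ norm at most $B$.
    \item A coordinatewise product, or a coordinatewise activation $\sigma\colon\R\to\R$ that extends holomorphically to the strip $|\operatorname{Im}z|<1/B$ with $|\sigma(z)|\leq B(1+|z|)$.
    \item A normalization $z\mapsto z/\sqrt{\epsilon+\|z\|_2^2/d}$ of $z\in\R^d$, with $\epsilon\geq1/B$.
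    \item A concatenation of attention heads. At position $i$, a head returns
    \begin{equation*}
      \frac{\sum_j \pi_{ij}\exp(q_i^{\mathsf T}Wk_j)\,v_j}{\sum_j \pi_{ij}\exp(q_i^{\mathsf T}Wk_j)} .
    \end{equation*}
    Here $q_i,k_j,v_j$ consist of coordinates produced earlier at positions $i$ and $j$, the absolute values of the entries of $W$ sum to at most $B$, and the $\pi_{ij}\geq0$ are arbitrary with $\sum_j\pi_{ij}>0$.
  \end{enumerate}
  On every input, all coordinates of all vectors must lie in $[-B,B]$.
  The \emph{size} $N\geq2$ is an upper bound on the number of positions and on every dimension.
  The output is one designated coordinate at one position.
\end{definition}

This covers residual connections, GELU, SiLU, SwiGLU, $\tanh$, and regularized layer normalization.
The numbers $\pi_{ij}$ allow any mask and any additive position bias.
The proofs use the following simpler model.

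\begin{definition} \label{def:circuit}
  Let $S\geq8$ be an integer and let $I\subseteq[-1,1]$ be a closed interval.
  A function $\varphi\colon I\to[-1,1]$ is \emph{$S$-smooth} if it extends to a holomorphic function of modulus at most $S$ on $\{z\in\mathbb{C}:\operatorname{dist}(z,I)<1/S\}$.
  A \emph{smooth circuit of scale $S$} is an acyclic circuit whose gates compute functions $\cube\to[-1,1]$ of four kinds:
  \begin{enumerate}
    \item \emph{input gates}, which are arbitrary functions of one input bit;
    \item \emph{linear gates} $\sum_j a_jy_j$, with $\sum_j|a_j|\leq1$;
    \item \emph{activation gates} $\varphi(y_1)$, with $\varphi$ being $S$-smooth on an interval containing the range of $y_1$;
    \item \emph{softmax gates} $\sum_j\pi_je^{\beta s_j}v_j\big/\sum_j\pi_je^{\beta s_j}$, with $0<\beta\leq S$, $\pi_j>0$, and $\sum_j\pi_j=1$.
  \end{enumerate}
  The \emph{children} $y_j,s_j,v_j$ are earlier gates, and input gates have depth $0$.
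  If the depth is at most $L\geq1$ and the number of gates and wires is at most $N\geq\max\{n,2\}$, we write
  \begin{equation*}
    K:=SL\log N .
  \end{equation*}
\end{definition}

\begin{definition} \label{def:poly}
  For an integer $p\geq1$, a real polynomial has \emph{complexity at most $p$} if its degree is at most $p$ and the absolute values of its coefficients sum to at most $2^p$.
\end{definition}

\section{Lower bound}
\label{sec:lb}

\begin{theorem} \label{thm:parity}
  For some universal constant $C$, every $B$-bounded smooth transformer with $L$ sublayers and size $N$ that $(\tau,\gamma)$-represents $n$-bit parity satisfies
  \begin{equation*}
    (BL\log N)^{CL}\cdot\log(2/\gamma)\geq n .
  \end{equation*}
\end{theorem}

We deduce \Cref{thm:parity} from the following representation.
Note that the size and depth of the Boolean circuits do not depend on the accuracy.

\begin{theorem} \label{thm:structure}
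  Let $y_1,\dotsc,y_d$ be gates of a smooth circuit, let $P$ have complexity at most $p$, and let $F=P(y_1,\dotsc,y_d)$.
  For every integer $t\geq1$, there are real numbers $c_a$ and Boolean circuits $C_a$ of depth $O(L)$ and size $2^{K^{O(1)}}$ such that
  \begin{equation*}
    \max_{x\in\cube}\Bigl|F(x)-\sum_ac_aC_a(x)\Bigr|\leq2^{-t},
    \qquad
    \sum_a|c_a|\leq2^{O(K(p+t))} .
  \end{equation*}
\end{theorem}

\begin{lemma} \label{lem:compile}
  For every $B$-bounded smooth transformer with $L$ sublayers and size $N$, there is a smooth circuit of scale $B^{O(1)}$, depth $O(L)$, and size $(NL)^{O(1)}$ that has a gate $z/B$ for every coordinate $z$ produced by the transformer.
\end{lemma}

\begin{proof}
  A gate can be multiplied by any $\kappa\in(0,S]$ that keeps it in $[-1,1]$.
  Use a linear gate if $\kappa\leq1$, and the $S$-smooth function $u\mapsto\kappa u$ on $[-1/\kappa,1/\kappa]$ otherwise.
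  It therefore suffices to compute each operation in depth $O(1)$, up to a scaling factor $B^{O(1)}$.

  Affine maps are linear gates, since constants are input gates.
  Products are computed from $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$.
  For an activation, $u\mapsto\sigma(Bu)/(2B^2)$ maps $[-1,1]$ into itself and has modulus at most $2$ within distance $B^{-2}$ of that interval.
  For a normalization, $u=\|z\|_2^2/(dB^2)$ is an average of squares of gates.
  The function $u\mapsto\sqrt{\epsilon/(\epsilon+B^2u)}$ maps $[0,1]$ into itself, and it is holomorphic with modulus at most $2$ within distance $1/(2B^3)$ of that interval.
  Finally, the scores $q_i^{\mathsf T}Wk_j/B^3$ are linear gates applied to products, so each coordinate of a head is a softmax gate with $\beta=B^3$.
\end{proof}

We turn to the coarse approximation.
For a fixed input $x$, a \emph{coin} for a gate $y$ is a random element of $\{-1,1\}$ with mean $y(x)/2$.
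An \emph{estimate of $y$ from $b$ coins} is twice the average of $b$ independent coins.
It has mean $y(x)$, and by Hoeffding's inequality its error exceeds $\eta$ with probability at most $2e^{-b\eta^2/8}$.

\begin{lemma} \label{lem:coin}
  Let $y$ be a non-input gate of a smooth circuit, and let $t\geq\log N$ be an integer.
  There is a randomized procedure, not depending on $x$, that reads a fixed list of at most $N(St)^{O(1)}$ independent coins for the children of $y$, and whose output is within total variation distance $2^{-t}$ of a coin for $y$.
  Once its internal randomness is fixed, the procedure is a Boolean circuit of depth $O(1)$ and size $2^{(St)^{O(1)}}$.
\end{lemma}

\begin{proof}
  We use the fact that any function of $k$ bits has a circuit of depth $O(1)$ and size $2^{O(k)}$.

  \emph{Linear gates.}
  With probability $|a_j|$, return a coin for $y_j$ times the sign of $a_j$.
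  With the remaining probability, return a uniform sign.

  \emph{Activation gates.}
  Let $u\in I$ be the value of the child.
  Take independent estimates $U_0,\dotsc,U_t$ of $u$, each from $b$ coins, and let $a$ be the point of $I$ nearest to $U_0$.
  Put
  \begin{equation*}
    Y:=\sum_{r=0}^t\frac{\varphi^{(r)}(a)}{r!}\prod_{i=1}^r(U_i-a) .
  \end{equation*}
  Let $\bar Y$ be $Y$ clipped to $[-2,2]$, and return $1$ with probability $1/2+\bar Y/4$.

  Cauchy's estimate gives $|\varphi^{(r)}(a)|/r!\leq S^{r+1}$.
  Since $|U_i-a|\leq3$, we always have $|Y|\leq2S(3S)^t$.
  Call $U_i$ \emph{good} if $|U_i-u|\leq1/(8S^2)$.
  If $U_0$ is good, then $|a-u|\leq1/(8S^2)$.
  In that case $\mathbb{E}[Y\mid U_0]$, which is the degree-$t$ Taylor polynomial of $\varphi$ at $a$ evaluated at $u$, differs from $\varphi(u)$ by at most $\sum_{r>t}8^{-r}\leq8^{-t}$.
  If every $U_i$ is good, then $|Y|\leq1+\sum_{r\geq1}4^{-r}<2$, so $\bar Y=Y$.
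  Hence
  \begin{equation*}
    |\mathbb{E}\bar Y-\varphi(u)|\leq8^{-t}+O\bigl(S(3S)^t\cdot t\,e^{-b/(512S^4)}\bigr),
  \end{equation*}
  which is at most $2^{-t}$ for a suitable $b=(St)^{O(1)}$.
  The procedure reads $(t+1)b$ coins, so it has a circuit of the stated size.

  \emph{Softmax gates.}
  First estimate each $s_j$ from $(St)^{O(1)}$ coins, and clip the estimate to obtain $\tilde s_j\in[-1,1]$.
  Since $t\geq\log N$, we can arrange that $|\tilde s_j-s_j|\leq1/(4S)$ for all $j$, except with probability $2^{-t}/3$.
  Condition on estimates with this property.

  The function $\varphi_j(s):=2e^{\beta(s-\tilde s_j)}-2$ is $S$-smooth on $\{s\in[-1,1]:|s-\tilde s_j|\leq1/(4S)\}$.
  Indeed, its modulus is at most $2(e^{1/4}-1)<1$ on this interval and at most $2(e^{5/4}-1)<8$ within distance $1/S$ of it.
  So the activation procedure, run on fresh coins for $s_j$, gives a \emph{test} for $j$ that accepts with probability
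  \begin{equation} \label{eq:accept}
    \frac12+\frac{\varphi_j(s_j)}4=\frac12e^{\beta(s_j-\tilde s_j)}\geq\frac13 ,
  \end{equation}
  up to an error that we choose below.

  Now run $R=O(t)$ independent rounds, where $(2/3)^R\leq2^{-t}/3$.
  In each round, draw an index $J$ with $\Pr[J=j]\propto\pi_je^{\beta\tilde s_j}$, and run its test with error at most $2^{-t}/(3R)$.
  Return a fresh coin for $v_J$, where $J$ is the first accepted index, or return $-1$ if there is none.
  If \eqref{eq:accept} held exactly, the first accepted index would have distribution proportional to $\pi_je^{\beta s_j}$, and the result would be a coin for $y$.
  The three sources of error add up to at most $2^{-t}$.

  To implement this in constant depth, draw $J$ as the minimizer of $\xi_j/(\pi_je^{\beta\tilde s_j})$, where the $\xi_j$ are independent standard exponential variables and ties are broken by index.
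  In every round, run the tests and read coins for $v_j$ for all $j$ in parallel.
  For fixed internal randomness, each test and each comparison of two indices is a function of $(St)^{O(1)}$ coins.
  The event $J=j$ is an AND of comparisons.
  Selecting the coin of the first accepted index takes $O(1)$ more levels and $(NR)^{O(1)}$ more gates.
\end{proof}

The \emph{log-normalizer} of a softmax gate is the function $\rho:=\beta^{-1}\ln\sum_j\pi_je^{\beta s_j}$, which takes values in $[-1,1]$.
Put
\begin{equation*}
  \delta:=S^{-3L-7},\qquad G:=S^{3L+9} .
\end{equation*}

\begin{lemma} \label{lem:coarse}
  For every gate or log-normalizer $y$ of a smooth circuit, there is a function $\hat y\colon\cube\to[-1,1]$ that takes at most $G$ values and satisfies $|\hat y-y|\leq\delta$ everywhere, such that each event $\{\hat y=a\}$ has a Boolean circuit of depth $O(L)$ and size $2^{K^{O(1)}}$.
\end{lemma}

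\begin{proof}
  A log-normalizer equals $\int_0^1\mu(\theta)\,d\theta$, where
  \begin{equation*}
    \mu(\theta):=\frac{\sum_j\pi_je^{\theta\beta s_j}s_j}{\sum_j\pi_je^{\theta\beta s_j}} .
  \end{equation*}
  The derivative $\mu'$ is $\beta$ times the variance of a $[-1,1]$-valued random variable, so $|\mu'|\leq S$.
  Thus the integral is within $\delta/2$ of the average of the softmax gates $\mu(i/k)$, $i\in[k]$, where $k=2S/\delta$.
  Add these gates and their averages to the circuit.
  Its depth is now at most $L+1$ and its size is $2^{O(K)}$.
  It suffices to approximate every gate of the new circuit within $\delta/2$.

  Coins for input gates can be produced exactly from one input bit and internal randomness.
  For the other gates, compose the procedures of \Cref{lem:coin}, using an independent copy for every coin that is read.
  If each procedure reads at most $Q$ coins, then the total variation error $\eta_i$ at depth $i$ satisfies $\eta_i\leq2^{-t}+Q\eta_{i-1}$.
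  So all errors are at most $(2Q)^{L+1}2^{-t}$.
  Since $\log Q=O(K+\log t)$ and $\log(1/\delta)=O(K)$, some $t=O(K^2)$ makes this at most $\delta/32$.
  For every gate $y$, we obtain a random Boolean circuit on input $x$, of depth $O(L)$ and size $2^{K^{O(1)}}$, such that twice its mean output is within $\delta/8$ of $y(x)$.

  Fix a multiple $\theta$ of $\delta/4$ in $[-1,1]$.
  Comparing twice the average of $O(\delta^{-2})$ independent outputs with $\theta$ decides whether $y(x)>\theta$.
  The answer is correct with probability at least $9/10$ whenever $|y(x)-\theta|\geq\delta/4$.
  The sum of these $S^{O(L)}$ outputs is computed by an $S$-ary tree of depth $O(L)$, each node of which reads $O(SL\log S)$ bits.
  So the comparison also has depth $O(L)$ and size $2^{K^{O(1)}}$.

  Take $O(n)$ independent copies of the comparison.
  By Hoeffding's inequality and a union bound, their randomness can be fixed so that at least $3/4$ of them are correct on every $x$ with $|y(x)-\theta|\geq\delta/4$.
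  By a theorem of \citet{ajtai1983}, circuits of constant depth and polynomial size distinguish strings with at least a $3/4$ fraction of ones from strings with at most a $1/4$ fraction.
  This gives a deterministic comparison that is correct on all such $x$.

  Let $\hat y(x)$ be the largest $\theta$ for which the comparison reports $y(x)>\theta$, or $-1$ if there is none.
  Then $|\hat y-y|\leq\delta/2$, and $\hat y$ takes at most $8/\delta+1\leq G$ values.
\end{proof}

\begin{proof}[Proof of \Cref{thm:structure}]
  Call $\{\hat y=a\}$ and $\{x_i=b\}$ \emph{basic events}, where $\hat y$ ranges over the functions in \Cref{lem:coarse}.
  A \emph{term} is the indicator of an intersection of basic events; the constant $1$ is a term.
  There are $2^{O(K)}$ basic events, so every term has a circuit of depth $O(L)$ and size $2^{K^{O(1)}}$.
  For $f\colon\cube\to\mathbb{C}$, let $\|f\|$ be the least value of $\sum_a|c_a|$ over all ways to write $f=\sum_ac_aC_a$ with terms $C_a$ and complex coefficients $c_a$.
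  This is a norm that dominates the supremum norm.
  Products of terms are terms, so $\|fg\|\leq\|f\|\,\|g\|$.
  A function of $k$ of the $\hat y$ that has modulus at most $A$ has norm at most $G^kA$.

  We deform the circuit using a complex parameter $\lambda$.
  For every gate $y$, define recursively
  \begin{equation} \label{eq:deform}
    y[\lambda]:=\hat y+\lambda\,(\Phi_y[\lambda]-\hat y) .
  \end{equation}
  For input, linear, and activation gates, $\Phi_y[\lambda]$ is $y$, $\sum_ja_jy_j[\lambda]$, and $\varphi(y_1[\lambda])$, respectively.
  For a softmax gate with log-normalizer $\rho$, put
  \begin{equation*}
    \omega_j:=\pi_je^{\beta(s_j[\lambda]-\hat\rho)},
    \qquad
    D:=1+\lambda\Bigl(\sum_j\omega_j-1\Bigr),
    \qquad
    \Phi_y[\lambda]:=\frac1D\sum_j\omega_jv_j[\lambda] .
  \end{equation*}
  By induction, $y[1]=y$.
  We bound $y[\lambda]$ pointwise on a large disc, and in norm on a small disc.

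  \emph{The large disc.}
  Fix $x$.
  We claim that, for a gate $y$ of depth $k$, the function $y[\lambda]$ is holomorphic for $|\lambda|<2$ and satisfies
  \begin{equation} \label{eq:large}
    |y[\lambda]-y|\leq S^{3k+3}\delta\leq S^{-4} .
  \end{equation}
  Put $\varepsilon:=S^{3k}\delta$, so that $\delta\leq\varepsilon\leq S^{-4}$ and, by induction, every child has error at most $\varepsilon$.
  We check that $|\Phi_y[\lambda]-y|\leq2S^2\varepsilon$.
  This is clear for input and linear gates.
  For activation gates, it holds because $|\varphi'|\leq2S^2$ within distance $1/(2S)$ of $I$.

  For a softmax gate, let $w_j:=\pi_je^{\beta(s_j-\rho)}$ be the true attention weights, so that $\sum_jw_j=1$ and $y=\sum_jw_jv_j$.
  Then $\omega_j=w_je^{\zeta_j}$ with $|\zeta_j|\leq2S\varepsilon$, and hence $|\omega_j-w_j|\leq3S\varepsilon w_j$.
  It follows that
  \begin{equation*}
    |D-1|\leq6S\varepsilon\leq\frac1{10},
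    \qquad
    \Bigl|\sum_j\omega_jv_j[\lambda]-y\Bigr|\leq3S\varepsilon(1+\varepsilon)+\varepsilon\leq4S\varepsilon .
  \end{equation*}
  So $\Phi_y[\lambda]$ is holomorphic, and $|\Phi_y[\lambda]-y|\leq12S\varepsilon\leq2S^2\varepsilon$.
  In all cases, \eqref{eq:deform} gives
  \begin{equation*}
    |y[\lambda]-y|\leq|1-\lambda|\,\delta+|\lambda|\cdot2S^2\varepsilon\leq(3+4S^2)\varepsilon\leq S^3\varepsilon,
  \end{equation*}
  which proves \eqref{eq:large}.

  \emph{The small disc.}
  Let $\Gamma:=36SG^3e^{2S}$, and note that $\log\Gamma=O(K)$.
  We claim that
  \begin{equation} \label{eq:small}
    \|y[\lambda]-\hat y\|\leq\frac1{4S}
    \qquad\text{for }|\lambda|\leq1/\Gamma .
  \end{equation}
  This implies $\|y[\lambda]\|\leq2G$.
  Suppose that \eqref{eq:small} holds for the children of $y$.
  For input and linear gates, $\|\Phi_y[\lambda]\|\leq2G$.
  For an activation gate, every value of $\hat y_1$ is within $1/(2S)$ of $I$, so $|\varphi^{(r)}(\hat y_1)|/r!\leq S(2S)^r$.
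  Expanding around $\hat y_1$ gives
  \begin{equation*}
    \|\Phi_y[\lambda]\|\leq\sum_{r\geq0}GS(2S)^r(4S)^{-r}=2GS .
  \end{equation*}
  For a softmax gate, write $\omega_j=\pi_je^{\beta(\hat s_j-\hat\rho)}e^{\beta(s_j[\lambda]-\hat s_j)}$.
  The two exponentials have norms at most $G^2e^{2S}$ and $e^{1/4}$, so $\sum_j\|\omega_j\|\leq2G^2e^{2S}$.
  Hence $\|D-1\|\leq1/2$, and the geometric series gives $\|1/D\|\leq2$.
  In all cases, $\|\Phi_y[\lambda]\|\leq8G^3e^{2S}$.
  Now \eqref{eq:deform} gives $\|y[\lambda]-\hat y\|\leq9G^3e^{2S}/\Gamma$, which is \eqref{eq:small}.

  \emph{Truncation.}
  Expand $P(y_1[\lambda],\dotsc,y_d[\lambda])=\sum_{r\geq0}F_r\lambda^r$, where $F_r\colon\cube\to\mathbb{C}$.
  By \eqref{eq:large}, the left side has modulus at most $4^p$ for $|\lambda|<2$.
  By \eqref{eq:small}, it has norm at most $(4G)^p\leq\Gamma^p$ for $|\lambda|=1/\Gamma$.
  Cauchy's integral formula therefore gives both
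  \begin{equation*}
    \max_x|F_r(x)|\leq4^p2^{-r}
    \qquad\text{and}\qquad
    \|F_r\|\leq\Gamma^{p+r} .
  \end{equation*}
  Setting $\lambda=1$ shows that $F=\sum_rF_r$.
  The partial sum over $r\leq2p+t$ is within $2^{-t}$ of $F$ everywhere, and it has norm at most $2\Gamma^{3p+t}$.
  Taking real parts of its coefficients completes the proof.
\end{proof}

Write $F^{\geq k}$ for the part of the Fourier expansion of $F$ of degree at least $k$, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform distribution.
The next corollary is an analogue, for smooth circuits, of the theorem of \citet{linial1993}.

\begin{corollary} \label{cor:tail}
  There is a universal constant $C$ such that, for $F$ as in \Cref{thm:structure} and every integer $t\geq1$,
  \begin{equation*}
    \|F^{\geq k}\|_2\leq2^{-t}
    \qquad\text{whenever}\qquad
    k\geq K^{CL}(p+t) .
  \end{equation*}
  In particular, if $F$ $(\tau,\gamma)$-represents $n$-bit parity, then $K^{O(L)}(p+\log(2/\gamma))\geq n$.
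\end{corollary}

\begin{proof}
  \citet{tal2017}, building on \citet{hastad2014}, proved that a Boolean circuit of depth $\Delta$ and size $M$ has squared Fourier mass at most $2\cdot2^{-k/O(\log M)^{\Delta-1}}$ on degrees $k$ and above.
  Applying \Cref{thm:structure} with accuracy $2^{-t-1}$ and using the triangle inequality, we get
  \begin{equation*}
    \|F^{\geq k}\|_2\leq2^{-t-1}+2^{O(K(p+t))}\cdot2^{-k/K^{O(L)}} .
  \end{equation*}
  For large enough $C$, the second summand is at most $2^{-t-1}$.

  If $F$ $(\tau,\gamma)$-represents parity, then $(F(x)-\tau)(-1)^{x_1+\dotsb+x_n}\leq-\gamma$ for all $x$.
  Averaging shows that $\|F^{\geq n}\|_2\geq\gamma$.
  Now take $t=\lceil\log(2/\gamma)\rceil$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:parity}]
  By \Cref{lem:compile}, the output divided by $B$ is a gate of a smooth circuit of depth $O(L)$ with $K=(BL\log N)^{O(1)}$.
  This gate $(\tau/B,\gamma/B)$-represents parity.
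  Apply \Cref{cor:tail} with $p=1$, and absorb the term $\log B$ into the first factor.
\end{proof}

\begin{remark} \label{rem:tight}
  The function $\sigma(z)=(1-\cos\pi z)/2$ is an admissible activation.
  For an integer $B$, three sublayers can average each block of at most $B$ bits, rescale the average to a sum, and apply $\sigma$ to obtain the parity of the block.
  So $3\lceil\log n/\log B\rceil$ sublayers compute parity with margin $1/2$.
  When $B=(\log n)^{\Theta(1)}$ and $N=n^{O(1)}$, the least number of sublayers is therefore $\Theta(\log n/\log\log n)$ for every margin between $2^{-n^{0.99}}$ and $1/2$.
  At the other extreme, applying $\sigma(z)=-e^{-\pi n}\cos(\pi nz)$ to the average of the input bits gives margin $e^{-\pi n}$ with $B=L=2$.
  So the factor $\log(2/\gamma)$ cannot be replaced by a smaller power.
\end{remark}

\begin{remark}
  \Cref{cor:tail} also extends the average sensitivity bound of \citet{kozachinskiy2026} to deep smooth transformers with a margin.
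  Suppose that a transformer $T$ as in \Cref{def:transformer} $(\tau,\gamma)$-represents $g$.
  For some $k=(BL\log N)^{O(L)}\log(2/\gamma)$, we have $\|T^{\geq k}\|_2\leq\gamma/\sqrt n$.
  By Markov's inequality, $g$ agrees with a polynomial threshold function of degree less than $k$ on all but a $1/n$ fraction of the inputs.
  A recent preprint of \citet{openai2026} bounds the average sensitivity of such a function by $8k\sqrt n$.
  Given that bound, the average sensitivity of $g$ is at most $8k\sqrt n+2$.
  This is $\sqrt n\polylog n$ for constant $L$, polylogarithmic $B$, and quasipolynomial $N$ and $1/\gamma$.
\end{remark}

\section{ReLU network post-processing}
\label{sec:relu}

The construction of \citet{chiang2022} applies ReLU gates at all $n$ positions and then averages the results.
A small ReLU network at the output is not a substitute for this.
To prove it, we use rational approximation, as in \citet{paturi1994}, \citet{telgarsky2017}, and \citet{hsu2026}, but we also keep track of the coefficients.
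As in the last two papers, a ReLU network is \emph{normalized} if the weights and bias of each gate, and of the output, have $\ell_1$ norm at most $1$.

\begin{theorem} \label{thm:relu}
  Let $z_1,\dotsc,z_d\colon\cube\to[-1,1]$ be coordinates produced by a $B$-bounded smooth transformer with $L$ sublayers and size $N$.
  Let $u$ be a normalized ReLU network with $\ell\geq1$ layers of at most $m$ gates.
  If $u(z_1,\dotsc,z_d)$ $(\tau,\gamma)$-represents $n$-bit parity, then, for a universal constant $C$,
  \begin{equation*}
    (BL\log N)^{CL}\cdot(Cm)^\ell\ln(2\ell/\gamma)^{2\ell+1}\geq n .
  \end{equation*}
\end{theorem}

\begin{proof}
  For $q\geq5$, let $H(s):=\prod_{k=0}^{q-1}(s+e^{-k/\sqrt q})$.
  \citet{newman1964} proved that $s\frac{H(s)-H(-s)}{H(s)+H(-s)}$ is within $3e^{-\sqrt q}$ of $|s|$ on $[-1,1]$.
  Hence
  \begin{equation*}
    \biggl|\max\{0,s\}-\frac{sH(s/2)}{H(s/2)+H(-s/2)}\biggr|\leq3e^{-\sqrt q}
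    \qquad\text{for }s\in[-2,2] .
  \end{equation*}
  The denominator is an even polynomial with nonnegative coefficients and constant term $2H(0)\geq2e^{-q^{3/2}/2}$.
  After dividing by this term, we can write the fraction as $A_1/A_2$, where $A_2\geq1$ on $\R$.
  Both polynomials have degree at most $q+1$, and the absolute values of the coefficients of each sum to at most $2^{2q^{3/2}}$.

  Choose $q=O(\ln^2(2\ell/\gamma))$ so that $3e^{-\sqrt q}\leq\gamma/(2\ell)$, and replace every ReLU by $A_1/A_2$.
  On $[-1,1]^d$, the original gates have inputs in $[-1,1]$, and each layer adds at most $\gamma/(2\ell)$ to the error.
  So all arguments of $A_1/A_2$ stay in $[-2,2]$, and the output changes by at most $\gamma/2$.

  Suppose that all values computed up to some layer have a common denominator $Q$ that is at least $1$ on $[-1,1]^d$.
  Suppose also that $Q$ and the numerators have complexity at most $p$, where $p\geq\sqrt q$.
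  The argument of gate $j$ in the next layer is $U_j/Q$, where $U_j$ has complexity at most $p$.
  The polynomials $Q^{q+1}A_i(U_j/Q)$ have complexity at most $4qp$.
  Therefore $Q\prod_jQ^{q+1}A_2(U_j/Q)$ is a new common denominator that is at least $1$, and it and all the new numerators have complexity at most $5mqp$.

  By induction, the modified network equals $P/Q$, where $Q\geq1$ and both $P$ and $Q$ have complexity at most $p:=(5mq)^\ell\lceil\sqrt q\rceil$.
  Since $|\tau|\leq1$, the polynomial $P-\tau Q$ has complexity at most $p+1$.
  Evaluated at $(z_1,\dotsc,z_d)$, it $(0,\gamma/2)$-represents parity.
  By \Cref{lem:compile} and one rescaling, the $z_i$ are gates of a smooth circuit of depth $O(L)$ with $K=(BL\log N)^{O(1)}$.
  The theorem now follows from \Cref{cor:tail}.
\end{proof}

\section{Padded transformers}
\label{sec:class}

With polynomial padding, constant-precision transformers capture $\AC$, and logarithmic-precision transformers capture $\TC$~\citep{london2025}.
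At the quasipolynomial scale, bounded smooth transformers capture a class strictly between the two corresponding classes: it contains majority but not parity.

\begin{theorem} \label{thm:class}
  The following are equivalent for a sequence of functions $g_n\colon\cube\to\{0,1\}$.
  \begin{enumerate}
    \item Each $g_n$ is $(\tau,\gamma)$-represented by a $B$-bounded smooth transformer with a constant number of sublayers, where $B\leq\polylog n$ and $N,1/\gamma\leq2^{\polylog n}$.
    \item Each $g_n$ is the majority vote of $2^{\polylog n}$ Boolean circuits of constant depth and size $2^{\polylog n}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Assume the first statement, and let $T$ be the output of the transformer.
  We may suppose that $g_n$ is not constant, so $|\tau|\leq B$.
  By \Cref{lem:compile} and \Cref{thm:structure}, $T-\tau$ is within $\gamma/2$ of a sum $\sum_ab_a\chi_a$.
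  Here the $\chi_a$ are $\{-1,1\}$-valued circuits of constant depth and size $2^{\polylog n}$, the $b_a$ are nonnegative, and $b:=\sum_ab_a\leq2^{\polylog n}$.
  If $a$ is drawn with probability $b_a/b$, then the mean of $\chi_a(x)$ has the correct sign and magnitude at least $\gamma/(2b)$.
  By Hoeffding's inequality and a union bound, the majority of some $O(nb^2/\gamma^2)$ samples is correct on every $x$.

  Assume the second statement.
  Rewrite the circuits as a single layered circuit of NOR gates, of constant depth and size at most $M=2^{\polylog n}$, with all votes in the last layer.
  We may take $M$ larger than $n$ and larger than any fixed constant.
  Give each gate a padding position, and encode true and false as $1$ and $-1$.

  To simulate a layer, let the position of each gate attend only to the positions of its inputs, with values $v_j$ and scores $\beta v_j$, where $\beta=4\ln M$.
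  Then negate the result.
  If every $v_j\in[-1,1]$ is within $\varepsilon\leq1/2$ of its intended value and some input is true, then the false inputs receive total weight at most $Me^{-\beta}=M^{-3}$.
  If no input is true, the head returns a value within $\varepsilon$ of $-1$.
  So each layer adds at most $2M^{-3}$ to the error.
  A final head averages the votes, which gives margin at least $1/(2M)$ around a suitable threshold.
  This transformer is $O(\log M)$-bounded.
\end{proof}

Majority votes of $\AC$ circuits are a classical model, for which \citet{aspnes1994} proved exponential lower bounds.
By \Cref{thm:class}, every function that needs more than quasipolynomial size in that model is also hard for bounded smooth transformers of every constant depth.

\section*{AI usage}

The results and text of this note were produced by Claude, an AI model, starting from \citet{hsu2026}.

\begin{thebibliography}{99}
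\small

\bibitem[Ajtai(1983)]{ajtai1983}
M.~Ajtai.
\newblock $\Sigma^1_1$-formulae on finite structures.
\newblock \emph{Annals of Pure and Applied Logic}, 24, 1983.

\bibitem[Aspnes et~al.(1994)]{aspnes1994}
J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich.
\newblock The expressive power of voting polynomials.
\newblock \emph{Combinatorica}, 14, 1994.

\bibitem[Chen et~al.(2024)]{chen2024}
L.~Chen, B.~Peng, and H.~Wu.
\newblock Theoretical limitations of multi-layer Transformer.
\newblock arXiv:2412.02975, 2024.

\bibitem[Chiang and Cholak(2022)]{chiang2022}
D.~Chiang and P.~Cholak.
\newblock Overcoming a theoretical limitation of self-attention.
\newblock In \emph{ACL}, 2022.

\bibitem[Dughmi et~al.(2017)]{dughmi2017}
S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh.
\newblock Bernoulli factories and black-box reductions in mechanism design.
\newblock In \emph{STOC}, 2017.

\bibitem[Hahn(2020)]{hahn2020}
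M.~Hahn.
\newblock Theoretical limitations of self-attention in neural sequence models.
\newblock \emph{Transactions of the ACL}, 8, 2020.

\bibitem[Hahn and Rofin(2024)]{hahn2024}
M.~Hahn and M.~Rofin.
\newblock Why are sensitive functions hard for transformers?
\newblock In \emph{ACL}, 2024.

\bibitem[Hao et~al.(2022)]{hao2022}
Y.~Hao, D.~Angluin, and R.~Frank.
\newblock Formal language recognition by hard attention transformers: Perspectives from circuit complexity.
\newblock \emph{Transactions of the ACL}, 10, 2022.

\bibitem[H{\aa}stad(2014)]{hastad2014}
J.~H{\aa}stad.
\newblock On the correlation of parity and small-depth circuits.
\newblock \emph{SIAM Journal on Computing}, 43, 2014.

\bibitem[Hsu(2026)]{hsu2026}
D.~Hsu.
\newblock Lower bounds for one-layer transformers that compute parity.
\newblock arXiv:2605.12171, 2026.

\bibitem[Keane and O'Brien(1994)]{keane1994}
M.~Keane and G.~O'Brien.
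\newblock A Bernoulli factory.
\newblock \emph{ACM Transactions on Modeling and Computer Simulation}, 4, 1994.

\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy2026}
A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\k{e}ga.
\newblock Parity, sensitivity, and transformers.
\newblock arXiv:2602.05896, 2026.

\bibitem[Li et~al.(2026)]{li2026}
J.~Li, D.~Reichman, R.~Williams, and T.~Wu.
\newblock New gate, weight and wire complexity bounds for sigmoid neural networks.
\newblock arXiv:2611.21910, 2026.

\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma.
\newblock Chain of thought empowers transformers to solve inherently serial problems.
\newblock In \emph{ICLR}, 2024.

\bibitem[Linial et~al.(1993)]{linial1993}
N.~Linial, Y.~Mansour, and N.~Nisan.
\newblock Constant depth circuits, Fourier transform, and learnability.
\newblock \emph{Journal of the ACM}, 40, 1993.

\bibitem[London and Kanade(2025)]{london2025}
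C.~London and V.~Kanade.
\newblock Pause tokens strictly increase the expressivity of constant-depth transformers.
\newblock arXiv preprint, 2025.

\bibitem[Merrill and Sabharwal(2023)]{merrill2023}
W.~Merrill and A.~Sabharwal.
\newblock The parallelism tradeoff: Limitations of log-precision transformers.
\newblock \emph{Transactions of the ACL}, 11, 2023.

\bibitem[Nacu and Peres(2005)]{nacu2005}
\c{S}.~Nacu and Y.~Peres.
\newblock Fast simulation of new coins from old.
\newblock \emph{Annals of Applied Probability}, 15, 2005.

\bibitem[Newman(1964)]{newman1964}
D.~J. Newman.
\newblock Rational approximation to $|x|$.
\newblock \emph{Michigan Mathematical Journal}, 11, 1964.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI.
\newblock Average sensitivity of polynomial threshold functions.
\newblock Preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem[Paturi and Saks(1994)]{paturi1994}
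R.~Paturi and M.~Saks.
\newblock Approximating threshold circuits by rational functions.
\newblock \emph{Information and Computation}, 112, 1994.

\bibitem[Rajaraman et~al.(2026)]{rajaraman2026}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye.
\newblock The head complexity of Boolean functions in single-layer attention.
\newblock arXiv:2609.04046, 2026.

\bibitem[Tal(2017)]{tal2017}
A.~Tal.
\newblock Tight bounds on the Fourier spectrum of $\AC$.
\newblock In \emph{CCC}, 2017.

\bibitem[Telgarsky(2017)]{telgarsky2017}
M.~Telgarsky.
\newblock Neural networks and rational functions.
\newblock In \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
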